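# THE PRICE OF A WEAK SAMPLER IN TRUNCATED STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the oracle complexity of learning a well-conditioned $k$-parameter exponential family, truncated to a set of mass $\alpha$, to KL error $\epsilon$. Karatapanis et al. (2025) use $\widetilde O(k\epsilon^{-2}\log^2(1/\alpha))$ calls to a sampler that is guaranteed only at parameters giving the set mass $\Omega(\alpha)$. We show that the factor $\log^2(1/\alpha)$ is necessary, already for a univariate Gaussian.

More generally, let the sampler be guaranteed down to mass $\beta\in[\alpha^2,\alpha/e]$ and arbitrary below it. For fixed $k$, small $\alpha$ and $\epsilon\ge\alpha^{1/6}$, the optimal number of calls is $\epsilon^{-1}(\log(1/\alpha)/\log(\alpha/\beta))^2$, up to a factor $O(\log(\log(1/\alpha)/\epsilon))$. The lower bound allows $\alpha^{-1/5}$ samples and membership queries.

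We also determine the adaptivity required when $k\ge\log^3(1/\alpha)$ and $\epsilon$ is constant. For a query budget $M$ between $\mathrm{poly}(k)$ and a small power of $1/\alpha$, the worst-case number of rounds is $(\log(1/\alpha)/\log M)^{2/3}$, up to a factor $O(\log\log(1/\alpha))$. This lower bound holds even for a sampler that never fails.

## 1 INTRODUCTION

In truncated statistics a learner sees draws from a population only when they land in a survival set $S$. If $S$ is arbitrary and nothing is known about it, the population cannot be identified (Daskalakis et al., 2018). The learner therefore needs some access to $S$, and we ask how much.

**Learning with a truncated sampler** Let $p_\theta(x)=h(x)\exp(\langle\theta,T(x)\rangle-A(\theta))$, $\theta\in\mathbb R^k$, be an exponential family, and let $p_\theta^S$ be $p_\theta$ conditioned on $S$. The data come from $p_{\theta^*}^S$, where $p_{\theta^*}(S)\ge\alpha$. Likelihood methods use $S$ by sampling from $p_\theta^S$ at their current iterate, which becomes harder as $p_\theta(S)$ decreases.

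Karatapanis et al. (2025) isolated this resource as a *$\beta$-truncated sample oracle*, which has to work only when $p_\theta(S)\ge\beta$. Their main theorem reaches KL error $\epsilon$ with $\widetilde O(k\epsilon^{-2}\log(1/\alpha))$ samples and $\widetilde O(k\epsilon^{-2}\log^2(1/\alpha))$ oracle calls. They obtain this first for $\beta=\Omega(\alpha^2)$, and then with the same bounds for $\beta=\Omega(\alpha)$. It may thus appear that the weaker sampler costs nothing and that the logarithms come from the analysis.

> *Are the factors of $\log(1/\alpha)$ necessary? How do they depend on the threshold of the sampler, and what remains when the sampler never fails?*

### 1.1 OUR CONTRIBUTIONS

We use the assumption and the oracle of Karatapanis et al. (2025).

**Definition 1.1** (Well-conditioned families). *A family is well conditioned if $\lambda I\preceq\mathbf{Cov}_{p_\theta}[T]\preceq LI$ for all $\theta\in\mathbb R^k$. Constants in our upper bounds depend only on $\kappa=L/\lambda$.*

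**Definition 1.2** (Learning problem). *An instance consists of $\theta^*$, a set $S$ with $p_{\theta^*}(S)\ge\alpha$, and a $\beta$-truncated sample oracle. A **call** at $\theta$ returns a fresh draw from $p_\theta^S$ if $p_\theta(S)\ge\beta$, and an arbitrary point otherwise. The learner knows the family and $\alpha,\beta,\epsilon$. It may also take **samples** from $p_{\theta^*}^S$ and make **membership queries** to $S$. It succeeds if its output satisfies $\mathrm{KL}(p_{\theta^*}^S\|p_{\hat\theta}^S)\le\epsilon$.*

Throughout, $0<\epsilon\le1$ and $\alpha^2\le\beta\le\alpha/e$. We write

$$D=\log(1/\alpha),\qquad b=\log(\alpha/\beta)\in[1,D],\qquad J=D/b .$$

Our main result shows that neither power of $\log(1/\alpha)$ above can be lowered.

**Theorem 1.3** (Lower Bounds on Calls and Samples). *There are absolute constants $c,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$, $\epsilon\ge\alpha^{1/6}$ and $k\ge1$. Consider a learner for the family $\mathcal N(\theta,I_k)$ that succeeds with probability $2/3$ on every instance.*

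*(a) If it uses at most $\alpha^{-1/5}$ samples and at most $\alpha^{-1/5}$ membership queries, then it needs $c\,(J^2/\epsilon+\log D)$ calls.*

*(b) It needs $cD/\epsilon$ samples, even if it knows $S$.*

For fixed $k$, both bounds are tight up to a factor $O(\log(D/\epsilon))$ at every threshold.

**Theorem 1.4** (Matching Upper Bound). *Every well-conditioned family has a learner that uses $O\big(\frac{kD}{\epsilon}\log\frac{2kD}{\epsilon}\big)$ samples, $O\big(\frac{kJ^2}{\epsilon}\log\frac{2D}{\epsilon}\big)$ calls and no membership queries. With probability at least 99% it succeeds and makes no call below the threshold.*

The two oracles considered by Karatapanis et al. are therefore exponentially far apart.

**Corollary 1.5** (Separation). *Fix $k$, $\kappa$ and $\epsilon$, allow $\alpha^{-1/5}$ samples and membership queries, and let $\alpha\to0$. For $\beta=\alpha^2$ the worst-case number of calls is $\Theta(\log\log(1/\alpha))$. For $\beta=\alpha/C$, with $C\ge e$ constant, it is $\log^2(1/\alpha)$ up to a factor $O(\log\log(1/\alpha))$.*

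In high dimension a power of $\log(1/\alpha)$ remains even for a perfect sampler. A learner uses $N$ **rounds** if its calls form $N$ batches, each chosen before any answer in that batch is seen. Samples and adaptive membership queries are allowed between batches.

**Theorem 1.6** (Round Complexity).

*(a) Let $\alpha\le\alpha_0$, $k\ge D^3$ and $D\le M\le\alpha^{-1/108}$. There is a family with $\lambda=1/2$ and $L=2$ for which every learner that uses at most $M$ samples, $M$ calls and $M$ membership queries, and succeeds with probability $2/3$ for $\epsilon=1$, needs*
$$\Big\lfloor\tfrac13\Big(\frac{D}{4\log M}\Big)^{2/3}\Big\rfloor$$
*rounds. This holds even if the oracle is exact at every $\theta$.*

*(b) There is $C=C(\kappa)$ such that, for $(2kD/\epsilon)^C\le M\le1/\alpha$, every well-conditioned family has a learner that succeeds with probability 99% using at most $M$ samples, at most $M$ calls and*
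$$O\Big(\Big(\frac{D}{\log M}\Big)^{2/3}\log\frac{2D}{\epsilon}\Big)$$
*rounds. The threshold $\beta=\alpha/e$ suffices.*

**Remark 1.7** (Scope). *The term $J^2/\epsilon$ uses the fact that the oracle need not announce its failures. For a sampler that does announce them, it still bounds every learner that stays above the threshold. Our upper bounds count queries, and we do not analyze their running time. We leave open whether the factors $k$ and $J^2$ in Theorem 1.4 must multiply.*

### 1.2 OUR TECHNICAL CONTRIBUTION

The hard instance for Theorem 1.3(a) has a main cluster and a distant rare cluster. Three observations give the bound.

- A rare cluster of probability $\Theta(\epsilon/J)$ already matters, because a badly placed estimate gets its log-probability wrong by $\Omega(J)$.
- Calls see this cluster essentially only in a window around $\theta^*$ that occupies a $\Theta(1/J)$ fraction of the parameter range. To the left of the window the cluster is exponentially suppressed. To the right the mass of $S$ is below $\beta$, so the oracle may omit it.
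- The two sides of the window therefore look alike, which rules out binary search. The learner must try $\Omega(J)$ windows and spend $\Omega(J/\epsilon)$ calls on each.

For Theorem 1.6(a) we realize a soft version of Nemirovski's hard function as a truncated likelihood. The difficulties are that the untruncated family must stay well conditioned, the data must not reveal the hidden directions, and calls may have arbitrarily large norm. We concentrate the data on one fixed piece of $S$, and a single Gaussian component resolves the other two difficulties.

### 1.3 RELATED WORK

Efficient algorithms with membership access were given by Daskalakis et al. (2018) for Gaussians and by Lee et al. (2023) for log-concave exponential families. Hiding a parameter behind a fine-grained random set goes back to the impossibility result of Daskalakis et al. (2018). Diakonikolas et al. (2024) prove statistical query lower bounds when $S$ is unknown. Vári-Kakas & Wiedmer (2026) show that recovering the *untruncated* Gaussian requires polynomially many samples in $1/\alpha$. None of these lower bounds concerns a truncated sampler.

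The closest lower bounds for sampling oracles concern partition functions of one-parameter Gibbs families (Harris & Kolmogorov, 2020; Guo et al., 2026). There the sampler is correct on a known range. Domke (2015) likewise fits exponential families over a known set of fast-mixing parameters. In Theorem 1.3(a) the difficulty is that the reliable range is unknown.

The exponent $2/3$ comes from the ball optimization oracle of Carmon et al. (2020). Their lower bound rescales the function of Nemirovski (1994), and their algorithm builds on Monteiro & Svaiter (2013). We adapt both sides, and estimate the likelihood locally by importance sampling as in Geyer & Thompson (1992). Our sequential subroutine is a soft form of the classical center-of-gravity method. Log-concave reweighting of this kind was used by Paes Leme et al. (2022).

### 1.3.1 COMPARISON TO KARATAPANIS ET AL. (2025)

**Dependence on the mass:** Their stated exponents of $\log(1/\alpha)$, one for samples and two for calls to an $\Omega(\alpha)$-oracle, are optimal. For their $\Omega(\alpha^2)$-oracle, the dependence of the number of calls on $\alpha$ improves exponentially.

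**Dependence on the accuracy:** In query complexity, $\epsilon^{-2}$ can be replaced by $\epsilon^{-1}$ up to logarithms, and by no smaller power.

**Techniques:** We take from them the idea of growing sublevel sets of the untruncated likelihood. Our stopping rule and subroutines are different, and our proofs do not invoke their results.

## 2 PRELIMINARIES

Norms are Euclidean, $B(y,\rho)$ is a closed ball, and $\varphi$ is the standard normal density. We write $A_S(\theta)=A(\theta)+\log p_\theta(S)$. This function is convex, and

$$\mathbf E_{x\sim p_\theta^S}\,e^{\langle u,T(x)\rangle}=e^{A_S(\theta+u)-A_S(\theta)}.\tag{1}$$

Shifting the log-odds of a $\mathrm{Bernoulli}(q)$ law by $u$ gives KL divergence $\psi_q(u)=\log(1-q+qe^u)-qu$ from the original law to the shifted one. For $q\le1/2$ the odd central moments of $\mathrm{Bernoulli}(q)$ are nonnegative, so

$$\psi_q(u)\ge\psi_q(-|u|)\ge q(|u|-2).\tag{2}$$

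We use three standard facts.

**Fact 2.1** (Lovász & Vempala, 2007). *Linear images of log-concave laws are log-concave. A centered real log-concave variable $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\mathbf{Pr}[Y\le0]\ge1/e$.*

**Fact 2.2** (VC approximation; see Vershynin, 2018). *There is an absolute constant $C_0\ge1$ with the following property. For every distribution on $\mathbb R^m$ and every $\gamma\in(0,1)$, some list of $\lceil C_0m/\gamma^2\rceil$ points from its support approximates the probability of every halfspace within $\gamma$.*

**Fact 2.3** (Median of means). *If $Y>0$ and $\mathbf EY^2\le V(\mathbf EY)^2$, then $O(V\zeta^{-2}\log(2/p))$ draws estimate $\log\mathbf EY$ within $\zeta\le1$ with probability $1-p$.*

## 3 LOWER BOUNDS ON CALLS AND SAMPLES

In this section we prove Theorem 1.3. It suffices to take $k=1$. For larger $k$ we use $S\times\mathbb R^{k-1}$ and true mean zero in the new coordinates. These coordinates can be simulated, and they can only increase the KL error.

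Put $R=\sqrt D$. For part (a) we may assume that the number $Q$ of calls is at most $\alpha^{-1/5}$, since this exceeds $J^2/\epsilon+\log D$ for small $\alpha$.

**Roadmap to the Proof:**

1. **Construction:** We build a random set for which the data carry almost no information about $\theta^*$.
2. **Reduction:** Lemma 3.1 shows that a call reveals essentially one bit, namely the cluster of its answer.
3. **Search:** Lemma 3.2 shows that a successful learner locates $\theta^*$. We then count the calls this requires.

### 3.1 THE TWO-CLUSTER INSTANCE

Fix $G\in[1/R,R/8]$ and $\eta\in(0,1/2]$. Set

$$w=\alpha^{1/4},\qquad(x_0,x_1)=(0,G),\qquad(\pi_0,\pi_1)=(1-\eta,\eta),\qquad I_i=[x_i,x_i+w).$$

For $\theta^*\in[R/2,R]$ define

$$f_i=\frac{3\alpha\pi_i}{2w\,\varphi(x_i-\theta^*)}\le4\alpha^{1/4}.$$

Split $I_i$ into $\nu$ equal cells, and put a uniformly random collection of $\lceil f_i\nu\rceil$ of them into $S$. We take $\nu$ sufficiently large in terms of $\alpha$ and $\eta$.

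For $|\theta|\le4R$, the density $\varphi(x-\theta)$ varies by a factor $1+O(Rw)$ on each $I_i$. Hence for every outcome of $S$, with $t=\theta-\theta^*$,

$$p_\theta(S\cap I_i)=(1+O(Rw))\,\tfrac32\alpha\pi_i\,e^{t(x_i-\theta^*)-t^2/2}.\tag{3}$$

In particular, $\alpha\le p_{\theta^*}(S)\le2\alpha$ and $\eta':=p_{\theta^*}^S(I_1)=(1+O(Rw))\eta$. For $|\theta|>4R$ we have $p_\theta(S)\le e^{-9D/2}<\beta$.

Let $U\subseteq[-4R,4R]$ be an interval, depending on $\theta^*$ but not on $S$, that contains every $\theta$ with $p_\theta(S)\ge\beta$. Our oracle is exact on $U$. Outside $U$ it returns a uniform point of $S\cap I_0$. This is a valid $\beta$-truncated sample oracle.

In the **label game**, a player chooses $\theta$ and receives a single bit with mean

$$q(\theta-\theta^*)\,\mathbb 1_U(\theta),\qquad q(t)=\frac{\eta e^{Gt}}{1-\eta+\eta e^{Gt}}.$$

The player has no other source of information.

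**Lemma 3.1** (Reduction to labels). *A learner as in Theorem 1.3(a) with $Q\le\alpha^{-1/5}$ calls yields a label-game player with $Q$ queries. For every $\theta^*$, their output laws are within $0.01$ in total variation, where the learner's law is averaged over $S$.*

*Proof.* The player simulates the learner. For a call it obtains a label $i$ from the game, and for a sample it draws $i\sim\mathrm{Bernoulli}(\eta)$. In both cases it supplies a uniform point of $I_i$. It answers a membership query positively exactly when the queried cell contains a point supplied earlier.

We compare the two experiments in two steps. First, replace each real draw by a label with the player's law, followed by a uniform point of $S\cap I_i$. By (3) and the near-constancy of the density on $I_i$, this costs $O(Rw)$ in total variation per draw, for every $S$.

Second, in the modified experiment, the conditional law of $S$ given the history is uniform among the collections consistent with the cells touched so far. At most $3\alpha^{-1/5}$ cells are touched. A new draw with label $i$ is therefore within $o(1)$ of uniform on $I_i$ as $\nu\to\infty$. A membership query in an untouched cell is positive with probability at most $4\alpha^{1/4}+o(1)$.

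The total error is $O(R\alpha^{1/4-1/5})+o(1)\le0.01$. $\square$

**Lemma 3.2** (Success locates the parameter). *For every $S$ as above and every $\theta\in\mathbb R$, we have $\mathrm{KL}(p_{\theta^*}^S\|p_\theta^S)\ge\psi_{\eta'}(u)$ for some $u$ with $|u|\ge0.8\,G|\theta-\theta^*|$.*

*Proof.* The derivative in $\theta$ of the log-odds of $I_1$ under $p_\theta^S$ is the difference of the conditional means of the two clusters. This difference is at least $G-w\ge0.8G$. Now apply data processing to the cluster label. $\square$

### 3.2 THE PROOF OF THEOREM 1.3

**The term $J^2/\epsilon$ when $J\ge4000$.** Take

$$G=\frac{R}{8b},\qquad\eta=\frac{1000\epsilon}{J}\le\frac14,\qquad U=[-4R,\ \theta^*+1/G].$$

Then $GR=J/8$, and $G$ lies in the required range. To check that $U$ is admissible, note that every $x\in S$ has $x-\theta^*\le-R/4$. So for $t=\theta-\theta^*>1/G$,

$$p_\theta(S)\le e^{-tR/4}\,p_{\theta^*}(S)\le2\alpha e^{-2b}<\beta .$$

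If $|\hat\theta-\theta^*|\ge R/20$, then Lemma 3.2 and (2) give KL error at least $\frac\eta2(J/200-2)\ge2\epsilon$. By Lemma 3.1, the player must therefore come within $R/20$ of $\theta^*$ with probability at least $0.65$.

Draw $\theta^*$ uniformly from $[R/2,R]$ and fix the player's randomness. Let $\theta_1,\dots,\theta_Q$ and $\bar\theta$ be its queries and output when every answer is $0$. They do not depend on $\theta^*$, so $|\bar\theta-\theta^*|<R/20$ has probability at most $1/5$. The actual run departs from the all-zero run with probability at most

$$\sum_{j=1}^Q\mathbf E_{\theta^*}\big[q(\theta_j-\theta^*)\mathbb 1_U(\theta_j)\big]\le Q\cdot\frac2R\int_{-\infty}^{1/G}2\eta e^{Gt}\,dt=\frac{32e\,\eta\,Q}{J}.$$

Thus $0.65\le0.2+32000e\,\epsilon Q/J^2$, which gives $Q=\Omega(J^2/\epsilon)$.

**The terms $\log D$ and $1/\epsilon$, for every $J$.** The second of these also settles the case $J<4000$. Take $G=R/8$, $\eta=1/2$ and $U=[-4R,4R]$. Now $\eta'\in[1/4,3/4]$, so $\psi_{\eta'}(u)=\Omega(\min(u^2,|u|))$. By Lemma 3.2, success forces $|\hat\theta-\theta^*|\le\delta:=C\sqrt\epsilon/G$ for an absolute constant $C$.

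With its randomness fixed, the player has at most $2^Q$ possible outputs. Averaging over uniform $\theta^*$ gives $0.65\le2^Q\cdot4\delta/R$, and hence $Q=\Omega(\log D)$.

The player also distinguishes $\theta^*=R/2$ from $\theta^*=R/2+3\delta$ with success probability $0.65$. At any query, the two label laws have log-odds differing by $3C\sqrt\epsilon$, so their KL divergence is $O(\epsilon)$. The chain rule and Pinsker's inequality give $Q=\Omega(1/\epsilon)$. This proves (a).

**Samples.** Put $\eta=16\epsilon/D$ and

$$S=[-R/2-w_1,-R/2]\ \cup\ [-w_0,w_0]\ \cup\ [R/2,R/2+w_1].$$

Choose the widths so that $p_R$ gives mass $\alpha$ to the middle interval and $\eta\alpha$ to the right one. Both widths are $O(\sqrt\alpha)$. Let $\theta^*\in\{R,-R\}$ and let the oracle be exact everywhere. Only the samples then depend on $\theta^*$.

Under $p_R^S$ the right interval has probability in $[\eta/2,\eta]$, and the left interval has less. Moving from $R$ to any $\theta\le0$ lowers the log-odds of the right interval by at least $(R/2-w_0)R\ge D/3$. By (2), the KL error is then at least $\frac\eta2(D/3-2)\ge2\epsilon$. By symmetry, a successful learner finds the sign of $\theta^*$.

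However, $d_{\mathrm{TV}}(p_R^S,p_{-R}^S)\le2\eta+O(R\sqrt\alpha)=O(\epsilon/D)$. Finding the sign therefore takes $\Omega(D/\epsilon)$ samples. $\square$

## 4 A LOWER BOUND ON ROUNDS

In this section we prove Theorem 1.6(a). Set

$$r=4\log M\le D/27,\qquad N=\big\lfloor\tfrac13(D/r)^{2/3}\big\rfloor,\qquad m=\lceil144D^2/r\rceil,\qquad\rho=\frac{2Nr^2(N+1)^2}{D}.$$

Then $3\le N\le M$, $rN\le D/9$ and $\rho\le D/2$. For small $\alpha$ we also have $Nm\le D^3\le k$, so we can fix $N$ disjoint blocks of $m$ coordinates.

### 4.1 THE FAMILY

**Lemma 4.1** (Candidate directions). *There is a list of $n_0=\lceil C_0me^{2r}\rceil$ vectors in $\mathbb R^m$, each of squared norm $D/2$, with the following property. For every $\|\theta\|\le3\sqrt D$, at most a $4e^{-r}$ fraction of the list has $|\langle\theta,v\rangle|>r/4$.*

*Proof.* For $v$ uniform on $\{\pm\sqrt{D/(2m)}\}^m$, Hoeffding's inequality bounds the probability of this event by $2\exp(-r^2m/(144D^2))\le2e^{-r}$. The event is a union of two halfspaces. Apply Fact 2.2 with $\gamma=e^{-r}$. $\square$

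We define a finite set of *sites* $\omega$, each with a vector $v_\omega\in\mathbb R^k$ and a weight $c_\omega$.

- The *origin* has vector $0$ and weight $c_0=2\alpha e^{\rho/2}$.
- For $1\le j\le N$, *layer $j$* has $n_0$ sites. Their vectors are those of Lemma 4.1, placed in block $j$, and each has weight $c_0e^{r(N+1-j)}$.

Since $e^r\ge D^4$, we have $2(1+Nn_0)\le e^{3r}$ for small $\alpha$. Therefore

$$\sum_\omega c_\omega e^{\|v_\omega\|^2/2}\le e^{3r+rN-D/2}\le1.\tag{4}$$

Give each site an interval $I_\omega\subset(1,\infty)$ of length $c_\omega$, with these intervals pairwise disjoint. The sample space consists of pairs $(z,u)\in\mathbb R^k\times\mathbb R$. Let $h(z,u)$ be the standard Gaussian density of $z$ when $u\in[0,1]\cup\bigcup_\omega I_\omega$, and zero otherwise. Put $T(z,u)=z$ for $u\in[0,1]$ and $T(z,u)=v_\omega$ for $u\in I_\omega$.

**Lemma 4.2** (Conditioning). *For all $\theta$, we have $e^{A(\theta)}\le2e^{\|\theta\|^2/2}$ and $\frac12I\preceq\mathbf{Cov}_{p_\theta}[T]\preceq2I$.*

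*Proof.* We have

$$e^{A(\theta)}=e^{\|\theta\|^2/2}\Big(1+\sum_\omega c_\omega e^{\|v_\omega\|^2/2}e^{-\|v_\omega-\theta\|^2/2}\Big),$$

so (4) gives the first claim. Under $p_\theta$, the law of $T$ has a component $\mathcal N(\theta,I)$ of weight at least $1/2$, which gives the lower bound on the covariance. Using (4) again,

$$\mathbf E(T-\theta)(T-\theta)^\top\preceq\big(1+\max_ss^2e^{-s^2/2}\big)I\preceq2I.\qquad\square$$

### 4.2 THE PROOF OF THEOREM 1.6(a)

Choose one site $\omega_j$ from each layer, uniformly and independently, and let $a_j$ be its vector. The set $S$ restricts only the coordinate $u$. It consists of the origin, the sites $\omega_1,\dots,\omega_N$, and the *guard* $\{0\le u\le\alpha e^{-r}\}$. We regard the origin as $\omega_{N+1}$, with $a_{N+1}=0$. Under $p_\theta^S$, these pieces have probabilities proportional to

$$\text{guard: }\ \alpha e^{-r+\|\theta\|^2/2},\qquad\omega_j:\ c_0\,e^{r(N+1-j)+\langle\theta,a_j\rangle}\quad(1\le j\le N+1).\tag{5}$$

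**The target.** Let $\theta^*=-\frac{2r(N+1)}{D}\sum_{j\le N}a_j$. Then $\|\theta^*\|^2=\rho$, and $\langle\theta^*,a_j\rangle=-r(N+1)$ for $j\le N$. At $\theta^*$ the origin has weight $c_0$, the guard has weight $c_0e^{-r}/2$, and $\omega_j$ has weight $c_0e^{-rj}$ for $j\le N$. So $p_{\theta^*}^S$ gives the origin probability at least $1-2e^{-r}$. By Lemma 4.2, $p_{\theta^*}(S)\ge c_0/(2e^{\rho/2})=\alpha$.

**What a call reveals.** Let $S_j$ be the union of the guard and $\omega_1,\dots,\omega_j$. Call $\theta$ *$j$-blind* if $\|\theta\|>3\sqrt D$, or if $|\langle\theta,a_i\rangle|\le r/4$ for all $i\ge j$. We claim that for $1\le j\le N$,

$$\theta\text{ is }j\text{-blind}\quad\Longrightarrow\quad d_{\mathrm{TV}}(p_\theta^S,p_\theta^{S_j})=p_\theta^S(S\setminus S_j)\le2e^{-r/2}=2/M^2.\tag{6}$$

In the first case, $\sum_\omega c_\omega\le1$ shows that the total weight of the sites, divided by that of the guard, is at most

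$$\exp\big(\|\theta\|\sqrt{D/2}+D+r-\|\theta\|^2/2\big)\le e^{-r}.$$

In the second case, (5) shows that for $i>j$ the weight of $\omega_i$ is at most $e^{r/2-r(i-j)}$ times that of $\omega_j$. Summing over $i$ gives (6).

By Lemma 4.1, any $\theta$ independent of $\omega_j,\dots,\omega_N$ is $j$-blind except with probability $4Ne^{-r}\le4/M^3$.

**Simulation.** Suppose the learner uses $N-1$ rounds, some possibly empty. Consider the following simulated run.

- Samples are drawn from the conditional law on the origin. This law does not depend on $\theta^*$.
- A call at $\theta$ in round $j$ is answered from $p_\theta^{S_j}$.
- A membership query made after exactly $j$ rounds is answered according to $S_j$ together with the origin.

In this run, everything before the answers of round $j$ is independent of $\omega_j,\dots,\omega_N$. Hence each call in round $j$ is $j$-blind except with probability $4/M^3$. A membership query is answered incorrectly only if it guesses an unrevealed site, which has probability at most $1/n_0\le1/M^2$.

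Couple the real and simulated runs one answer at a time. The probability that they separate is at most the sum of the expected total variation distances between the answer laws, with expectations taken in the simulated run. By (6), this is at most

$$M\big(2e^{-r}+2/M^2+4/M^3+1/M^2\big)=O(1/M).$$

The simulated output $\hat\theta$ is independent of $\omega_N$, so it is $N$-blind except with probability $4/M^3$. By (6), $p_{\hat\theta}^S$ then gives the origin probability at most $2/M^2$. Thus, with probability $1-O(1/M)$, the real output has $d_{\mathrm{TV}}(p_{\theta^*}^S,p_{\hat\theta}^S)\ge0.9$. By Pinsker's inequality its KL error exceeds $1$. $\square$

## 5 MATCHING UPPER BOUNDS

We reduce learning to convex minimization over sets on which the oracle is exact. Two minimization subroutines then give Theorems 1.4 and 1.6(b).

Rescale $T$ so that $L=1$ and $\lambda=1/\kappa$. Draw $n=\lceil C\frac{kD}{\epsilon}\log\frac{2kD}{\epsilon}\rceil$ samples, with $C=C(\kappa)$ large, and let $\hat\mu$ be the average of $T$ over them. Define

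$$\mathcal L(\theta)=A(\theta)-\langle\theta,\hat\mu\rangle,\qquad\mathcal L_S(\theta)=A_S(\theta)-\langle\theta,\hat\mu\rangle.$$

The learner knows $\mathcal L$ and its minimizer $\theta_0$. Put $\ell=\mathcal L-\mathcal L(\theta_0)$ and

$$\Delta=\frac b4,\qquad s=\frac{\epsilon}{12D},\qquad\xi=\frac{s\Delta}{2}=\frac{\epsilon}{96J},\qquad K_j=\{\ell\le j\Delta\},\qquad\Phi=\mathcal L_S-\mathcal L_S(\theta_0)+s\ell .$$

### 5.1 REDUCTION TO MINIMIZATION

The next lemma collects what we need from the samples. Its proof is in Appendix A.1.

**Lemma 5.1** (Empirical likelihood). *Let $B=B(\theta^*,10\kappa\sqrt D)$. With probability at least $0.998$ the following hold.*

1. *The set $\{\ell\le2D\}$ has diameter at most $4\sqrt{\kappa D}$, and its $5\sqrt D$-neighborhood lies in $B$.*
2. *Both $\mathcal L_S$ and $\Phi$ vary by at most $H=C(\kappa)D$ on $B$.*
3. *$\mathcal L_S(\theta)\ge\mathcal L_S(\theta^*)-\xi$ for all $\theta\in B$.*
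4. *$\mathrm{KL}(p_{\theta^*}^S\|p_\theta^S)\le\frac43(\mathcal L_S(\theta)-\mathcal L_S(\theta^*))+\epsilon/3$ for all $\theta\in B$.*

We condition on this event from now on. Call a list of points in $K_j$ **good** if at least 99.9% of them minimize $\Phi$ over $K_j$ within $\xi$. Given one list for each $1\le j\le8J$, we use the following rule.

> **Stopping rule.** Find the first $j$ for which at least half of the $j$-th list lies in $K_{j-1}$. Output a uniformly random member of that part of the list.

**Lemma 5.2** (Safe stopping). *Let $\ell^*=\ell(\theta^*)$ and $j^*=\lceil\ell^*/\Delta\rceil+2$. Then $j^*\le8J$, and $p_\theta(S)\ge\beta$ on $K_{j^*}$. If the lists for $j\le j^*$ are good, then the rule stops by $j^*$, and its output succeeds with probability at least $0.998$.*

*Proof.* Since $\mathcal L_S(\theta)-\mathcal L(\theta)=\log p_\theta(S)$, part 3 of Lemma 5.1 gives

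$$\log p_\theta(S)\ge-D-\xi-(\ell(\theta)-\ell^*)\qquad(\theta\in B).\tag{7}$$

At $\theta_0$ this yields $\ell^*\le D+\xi$. As $\xi\le\Delta$, we get $j^*\Delta\le\ell^*+3\Delta\le2D$. Hence $j^*\le8J$ and $K_{j^*}\subset B$. On $K_{j^*}$, (7) gives $p_\theta(S)\ge\alpha e^{-4\Delta}=\beta$.

Let $\theta$ be a $\xi$-minimizer over $K_{j^*}$. This set contains $\theta^*$, so $\Phi(\theta)\le\Phi(\theta^*)+\xi$. By part 3, $s\ell(\theta)\le s\ell^*+2\xi$. Thus $\ell(\theta)\le\ell^*+\Delta\le(j^*-1)\Delta$, and the rule stops by $j^*$.

Suppose it stops at $j$. With probability at least $0.998$, its output $\theta\in K_{j-1}$ is a $\xi$-minimizer over $K_j$. For $\tau=\Delta/(2D)$, the point $(1-\tau)\theta+\tau\theta^*$ lies in $K_j$, because $\ell$ is convex and $\ell^*\le2D$. Therefore

$$\Phi(\theta)-\xi\le(1-\tau)\Phi(\theta)+\tau\Phi(\theta^*),$$

that is, $\Phi(\theta)-\Phi(\theta^*)\le\xi/\tau=sD$. It follows that $\mathcal L_S(\theta)-\mathcal L_S(\theta^*)\le sD+s\ell^*\le\epsilon/4$. Part 4 finishes the proof. $\square$

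It remains to produce a good list for $K=K_j$, $j\le j^*$, with failure probability at most $p=1/(8000J)$. The total failure probability is then at most $0.005$.

### 5.2 THE PROOF OF THEOREM 1.4

Let $\gamma=10^{-5}$ and $g(z)=1/(1-\gamma+\gamma e^{-z})$. This function is log-concave. The following lemma is proved in Appendix A.2.

**Lemma 5.3** (Soft cuts). *Every centered real log-concave variable $Y$ satisfies $\mathbf E\,g(Y)\le1$.*

Start with $w_0=\mathbb 1_K$. At step $t=1,\dots,Q$, call the oracle at the centroid $\theta_t\in K$ of $w_{t-1}$. On receiving $x_t$, set

$$X_t=T(x_t)-\hat\mu+s\nabla\ell(\theta_t),\qquad w_t(\theta)=w_{t-1}(\theta)\,g(\langle X_t,\theta_t-\theta\rangle).$$

Each $w_t$ is log-concave. Applying Lemma 5.3 to $\langle X_t,\theta_t-\theta\rangle$, with $\theta$ drawn proportionally to $w_{t-1}$, gives $\int w_t\le\int w_{t-1}$. So $\int w_Q\le\mathrm{vol}(K)$.

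By (1) and the convexity of $\ell$, for each fixed $\theta$,

$$\mathbf E\big[e^{\langle X_t,\theta-\theta_t\rangle}\mid\text{past}\big]\le e^{\Phi(\theta)-\Phi(\theta_t)}.$$

Put $\xi'=\xi/12000$. Let $K'$ be $K$ shrunk by the factor $\xi'/H$ toward a minimizer of $\Phi$, so that $\Phi\le\min_K\Phi+\xi'$ on $K'$. Write $e_t=1-\exp(\xi'+\min_K\Phi-\Phi(\theta_t))$.

For $\theta\in K'$, the conditional expectation of $w_{t-1}(\theta)/w_t(\theta)$ is at most $1-\gamma e_t\le e^{-\gamma e_t}$. Thus $w_Q(\theta)^{-1}\exp(\gamma\sum_te_t)$ has expectation at most $1$. By Jensen's inequality, the average of $1/w_Q$ over $K'$ is at least $\mathrm{vol}(K')/\mathrm{vol}(K)=(\xi'/H)^k$. Averaging over $K'$ and applying Markov's inequality, with probability $1-p$ we have

$$\sum_{t\le Q}e_t\le Z:=\gamma^{-1}\big(k\log(H/\xi')+\log(1/p)\big).$$

Every $e_t$ is at least $-2\xi'$. If $\theta_t$ is not a $\xi$-minimizer, then $e_t\ge1-e^{-\xi/2}\ge\xi/3$. The number of such $t$ is therefore at most $3Z/\xi+Q/2000$. So $\theta_1,\dots,\theta_Q$ is a good list when

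$$Q=\lceil6000Z/\xi\rceil=O\Big(\frac{kJ}{\epsilon}\log\frac{2D}{\epsilon}\Big).$$

Run the levels $j=1,2,\dots,\lfloor8J\rfloor$ in order, halting as soon as the stopping rule applies. By Lemma 5.2, all calls then lie in $K_{j^*}$ except on the failure event already counted. This proves the theorem. $\square$

### 5.3 THE PROOF OF THEOREM 1.6(b)

Fix $r\in[1,D]$ and put $\varrho=r/\sqrt D$. One round reveals $\Phi$ on a ball of radius $2\varrho$.

**Lemma 5.4** (One round). *Let $y\in K$ and $\zeta,p'\in(0,1/2)$. One round of $e^{O(r)}\mathrm{poly}(k,D,1/\zeta,\log(1/p'))$ calls in $K$ gives, with probability $1-p'$, a convex Lipschitz function $\hat\Phi$ with $|\hat\Phi-\Phi|\le\zeta$ on $B(y,2\varrho)$.*

*Proof.* By convexity and parts 1 and 2 of Lemma 5.1, both $\mathcal L_S$ and $\Phi$ are $(H/\sqrt D)$-Lipschitz on the $4\sqrt D$-neighborhood of $K$. Let $z\in K$ and $\|u\|\le2\varrho$. By (1), the variable $Y=e^{\langle u,T(x)-\hat\mu\rangle}$ with $x\sim p_z^S$ satisfies

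$$\log\mathbf EY=\mathcal L_S(z+u)-\mathcal L_S(z),\qquad\mathbf EY^2\le e^{O(r)}(\mathbf EY)^2.$$

Apply Fact 2.3, with accuracy $c\zeta/D$ for a small $c=c(\kappa)$, to two sets of increments:

- the $O(D)$ steps of a subdivision of $[\theta_0,y]$ into pieces of length at most $\varrho$;
- the steps from $y$ to each point of a $(c\zeta/\sqrt D)$-net of $B(y,2\varrho)$, reusing the same draws at $y$.

The net has $O(D/\zeta)^k$ points, so the union bound costs only a polynomial factor. Since $\ell$ is known, we obtain $\Phi$ on the net within $\zeta/4$. Take any convex $(H/\sqrt D)$-Lipschitz function on the ball that fits these estimates within $\zeta/4$. One exists because $\Phi$ qualifies, and any such function is within $\zeta$ of $\Phi$. $\square$

Set

$$\sigma=\frac{\varrho}{4\sqrt{\kappa D}}=\Theta(r/D),\qquad\tau=\sigma^{2/3},\qquad\zeta=\frac{\sigma\tau\xi}{40}.$$

We have $\min_K\Phi\in[-H,0]$. For each multiple $V$ of $\xi/4$ in $[-H,0]$ we run the following process, all in parallel. Start with $x=v=\theta_0$ and $\Gamma=H$, and repeat until $\Gamma\le\xi/4$:

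1. Put $y=(1-\tau)x+\tau v$. Obtain $\hat\Phi$ from Lemma 5.4, and let $x^+$ minimize it on $K\cap B(y,\varrho)$.
2. If $\hat\Phi(x^+)+\zeta\le V+(1-\tau/2)\Gamma$, set $x\leftarrow x^+$ and $\Gamma\leftarrow(1-\tau/2)\Gamma$.
3. Otherwise, replace $v$ by the projection of $v'=v+(x^+-y)/\tau$ onto $K$.

Assume that all uses of Lemma 5.4 succeed. Every process maintains $\Phi(x)\le V+\Gamma$, and it performs the update of step 2 at most $\lceil(2/\tau)\log(4H/\xi)\rceil$ times.

To count step 3, let $x^*$ minimize $\Phi$ on $K$, and consider a process with $0\le V-\Phi(x^*)\le\xi/4$. The point $z=(1-\tau)x+\tau x^*$ has $\Phi(z)\le V+(1-\tau)\Gamma$. So when step 3 is taken, $\Phi(x^+)-\Phi(z)>\tau\xi/8-2\zeta$.

The point $z'=x^++\sigma(z-x^+)$ lies in $K\cap B(y,2\varrho)$, and convexity of $\Phi$ gives

$$\hat\Phi(z')\le\hat\Phi(x^+)+4\zeta-\sigma\tau\xi/8<\hat\Phi(x^+).$$

Every point of the segment $(x^+,z']$ thus lies in $K$ and has smaller $\hat\Phi$ than $x^+$. It must therefore lie outside $B(y,\varrho)$. Consequently $\|x^+-y\|=\varrho$ and $\langle x^+-y,z-x^+\rangle\ge0$, so $\|z-x^+\|^2\le\|z-y\|^2-\varrho^2$. Since $z-y=\tau(x^*-v)$ and $z-x^+=\tau(x^*-v')$,

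$$\|x^*-v'\|^2\le\|x^*-v\|^2-\varrho^2/\tau^2 .$$

Projection does not increase this distance, so step 3 occurs at most $\tau^2/\sigma^2=\sigma^{-2/3}$ times. This process therefore finishes within $O((D/r)^{2/3}\log(2D/\epsilon))$ rounds.

Stop all processes after that many rounds. Among those that have finished, take the one with the smallest $V$. Its point $x$ satisfies $\Phi(x)\le\Phi(x^*)+\xi/2$, and so forms a good list by itself.

Finally, run all levels $j\le8J$ in parallel with these fixed budgets. A process that finds no valid $\hat\Phi$ is abandoned, and a level with no finished process returns $\theta_0$. Levels above $j^*$ may receive arbitrary answers, but by Lemma 5.2 the stopping rule never reaches them.

Lemma 5.4 is used $\mathrm{poly}(D/\epsilon)$ times, so an inverse-polynomial $p'$ suffices. The total number of calls is $e^{O(r)}\mathrm{poly}(k,D,1/\epsilon)$. Taking $r=c\log M$ for a small $c=c(\kappa)$, and $C$ large enough, proves the theorem. $\square$

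## A DEFERRED PROOFS

### A.1 THE PROOF OF LEMMA 5.1

Let $\mu$ and $\Sigma$ be the mean and covariance of $T$ under $p_{\theta^*}^S$, and take expectations under this law. By (1),

$$\Lambda(u):=\log\mathbf E\,e^{\langle u,T-\mu\rangle}=\mathrm{KL}(p_{\theta^*}^S\|p_{\theta^*+u}^S).$$

Since $p_{\theta^*}^S\le p_{\theta^*}/\alpha$ and $A$ is $1$-smooth, $\log\mathbf E\,e^{\langle u,T-\nabla A(\theta^*)\rangle}\le D+\|u\|^2/2$. Jensen's inequality at $u=\mu-\nabla A(\theta^*)$ gives $\|\mu-\nabla A(\theta^*)\|\le\sqrt{2D}$. Hence

$$0\le\Lambda(u)\le2D+\|u\|^2.\tag{8}$$

The resulting tail bound $e^{2D-t^2/4}$ in each unit direction gives $\Sigma\preceq O(D)I$.

The vector $\hat\mu-\mu$ lies in the range of $\Sigma$ almost surely, and $(\hat\mu-\mu)^\top\Sigma^+(\hat\mu-\mu)$ has expectation at most $k/n$. So with probability at least $0.999$,

$$\langle u,\hat\mu-\mu\rangle^2\le\frac{1000k}{n}\,u^\top\Sigma u\qquad\text{for all }u.\tag{9}$$

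In particular $\|\hat\mu-\mu\|\le1$. We also use the identity

$$\mathcal L_S(\theta^*+u)-\mathcal L_S(\theta^*)=\Lambda(u)-\langle u,\hat\mu-\mu\rangle.\tag{10}$$

**Parts 1 and 2.** Since $\nabla A(\theta_0)=\hat\mu$, strong convexity gives $\|\theta_0-\theta^*\|\le\kappa(\sqrt{2D}+1)\le3\kappa\sqrt D$. It also gives $\{\ell\le2D\}\subseteq B(\theta_0,2\sqrt{\kappa D})$. This proves part 1. Part 2 follows from (8), (10) and $0\le\ell(\theta)\le\|\theta-\theta_0\|^2/2$.

**Part 3.** For each $\theta$, the quantity $e^{n(\mathcal L_S(\theta^*)-\mathcal L_S(\theta))}$ is a likelihood ratio and has expectation $1$. With probability at least $0.999$, its average over $B$ is therefore at most $1000$.

Shrink $B$ by the factor $1/(nH)$ toward a minimizer of $\mathcal L_S$ on $B$. On the shrunken ball, $\mathcal L_S\le\min_B\mathcal L_S+1/n$. Comparing volumes gives

$$\mathcal L_S(\theta^*)-\min_B\mathcal L_S\le\frac{k\log(nH)+1+\log1000}{n}\le\xi .$$

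**Part 4.** We compare the variance of a log-likelihood ratio with its mean, in the manner of Wong & Shen (1995). For $\theta^*+u\in B$, let $W=\Lambda(u)-\langle u,T-\mu\rangle$. Then $\mathbf E[e^{-W}-1+W]=\Lambda(u)$, and $\mathbf Ee^W=e^{\Lambda(u)+\Lambda(-u)}\le e^{O(D)}$ by (8).

For any $a>0$, we have $w^2\le(2+a)(e^{-w}-1+w)$ when $w\le a$, and $w^2\le8e^{w-a/2}$ when $w>a$. A suitable $a=O(D+\log(1/\epsilon))$ therefore gives

$$u^\top\Sigma u\le\mathbf EW^2\le(2+a)\Lambda(u)+\epsilon .$$

By (9) and the choice of $n$, it follows that $\langle u,\hat\mu-\mu\rangle^2\le\epsilon(\Lambda(u)+\epsilon)/16$. So $|\langle u,\hat\mu-\mu\rangle|\le(\Lambda(u)+\epsilon)/4$. Substituting into (10) and rearranging proves part 4. $\square$

### A.2 THE PROOF OF LEMMA 5.3

Let $f=(g-1)/\gamma$, so that we must show $\mathbf Ef(Y)\le0$. The function $f$ is increasing and at most $2$, with $f(0)=0$, $f'(0)=1$ and

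$$f''(z)=-\frac{e^{-z}(1-\gamma-\gamma e^{-z})}{(1-\gamma+\gamma e^{-z})^3}.$$

Thus $f$ is concave to the right of $z_0=\log\frac{\gamma}{1-\gamma}$, and $f''\le-1/3$ on $[-1,1]$. Also $f(z_0)\le-a-1$ for $a=40000$. Together these give, for every $z$,

$$f(z)\le\max(z,-a)-\tfrac16\min(z^2,1)\le z+\frac{z^2}{4a}-\tfrac16\min(z^2,1).$$

Let $\sigma$ be the standard deviation of $Y$. The case $\sigma=0$ is trivial.

If $0<\sigma\le80$, Fact 2.1 gives $\mathbf{Pr}[|Y|\ge\sigma/4]\ge1/2$, so $\mathbf E\min(Y^2,1)\ge\sigma^2/12800$. Then $\mathbf Ef(Y)\le\sigma^2/160000-\sigma^2/76800<0$.

If $\sigma>80$, Fact 2.1 gives $\mathbf{Pr}[Y\le-8]\ge1/e-1/10>1/4$. Since $f(-8)\le-8$, we get $\mathbf Ef(Y)\le2-8/4=0$. $\square$
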